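# Tight tradeoffs between settling time and noise amplification for higher-order accelerated gradient flow dynamics: quadratic problems and beyond

Claude

*Autonomous unpublished manuscript*

***Abstract*— We examine accelerated gradient flow dynamics of order $n\ge2$ with constant scalar parameters, driven by Gaussian white noise of intensity $\sigma^2$. For strongly convex quadratic problems with condition number $\kappa$ and normalized stepsize, the product of noise amplification and settling time is known to be at least $\sigma^2\kappa^2/(2n)$. We replace this bound with the exact minimum for every order, feasible rate, and Hessian spectrum. We then consider smooth strongly convex functions on $\mathbb R^d$ whose curvature is within a relative distance $\varepsilon$ of a constant matrix. For $\kappa\ge2$ and every feasible rate, we prove that the best worst-case product equals $d\sigma^2\kappa^2(n^{-1/2}+\varepsilon^2)$ up to absolute constants. In particular, over all smooth strongly convex functions with $\kappa\ge 2$, it is of order $d\sigma^2\kappa^2$ uniformly in $n$.**

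***Index Terms*— Accelerated gradient flow, convex optimization, gain margin, noise amplification, settling time, steady-state bias.**

## I. Introduction

Momentum speeds up first-order optimization algorithms [1], [2], and differential equations offer a convenient way to study this effect [3], [4]. The speedup comes with greater sensitivity to noise [5], [6]. For two-step momentum algorithms and second-order gradient flow dynamics, the product of the settling time and the steady-state mean-square error $J$ is at least of order $\kappa^2$, where $\kappa$ is the condition number [7].

Muehlebach and Jordan [8] showed that normalized dynamics of order $n$ have the optimal convergence rate $\rho=\kappa^{-1/n}$. Samuelson, Mohammadi, and Jovanović [9] obtained the same rate and added a noise analysis. For quadratic problems, they used the Routh–Hurwitz table to bound $J/\rho$ from below by $\sigma^2\kappa^2/(2n)$ [9, Theorem 3]. To our knowledge, this is the best available bound for general $n$. Since it vanishes as $n\to\infty$, it leaves open how much can be gained by raising the order.

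In this paper, we answer this question for the dynamics of [9]. For quadratic problems, we find the smallest $J$ at every feasible rate. The sharp replacement for $1/(2n)$ is $2^{1-2n}\binom{2n-2}{n-1}\sim1/(2\sqrt{\pi n})$. Consequently, quadratic examples cannot give a lower bound that is independent of $n$. We obtain such a bound, under Gaussian noise, from a single piecewise quadratic function on which dynamics of every order have a biased mean. For $\kappa\ge2$, an explicit design matches these lower bounds up to absolute constants on a scale of function classes that runs from quadratic to general smooth strongly convex functions. We also identify all parameters that attain the rate $\kappa^{-1/n}$ on quadratic problems.

The bias of stochastic gradient descent with a constant stepsize is well known [10]. Piecewise quadratic functions were used to exhibit it in [11], [12], and a steady-state bias proportional to the square root of the stepsize was established for nonsmooth stochastic approximation in [13]. We borrow this type of example. Those works treat specific recursions, whereas our bound holds for all orders and parameters, without assuming that the nonlinear dynamics are stable. Our proof also uses the conformal map from Tannenbaum's solution of the gain margin problem [14], which was applied to convergence rates in [15], [16].

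Section II describes the dynamics and the performance measures. Section III states our results, and Section IV contains concluding remarks. The proofs are in the Appendix.

## II. Motivation and background

To minimize a function $f\colon\mathbb R^d\to\mathbb R$ that is $m$-strongly convex and has an $L$-Lipschitz gradient, we use the dynamics of [9],

$$x^{(n)}+\sum_{k=0}^{n-1}\beta_kx^{(k)}+\alpha\nabla f\Big(\sum_{k=0}^{n-1}\gamma_kx^{(k)}\Big)=w. \tag{1}$$

The minimizer of $f$ is $x^\star$, and $\kappa:=L/m$. The following assumption is in force throughout.

*Assumption 1:* We have $n\ge2$, $\kappa>1$, $\beta_0=0$, $\gamma_0=1$, and $\alpha=1/L$. The initial state is deterministic and arbitrary, and $w=\sigma\dot W$, where $\sigma>0$ and $W$ is a standard Wiener process in $\mathbb R^d$.

The conditions on $\beta_0$, $\gamma_0$, and $\alpha$ are those of [9]. They make $x^\star$ the equilibrium and fix the time scale. Gaussianity is needed only for nonquadratic $f$.

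We collect the remaining real constants $\beta_k,\gamma_k$ in a vector $\theta$ and define

$$P(s):=s^n+\sum_{k=1}^{n-1}\beta_ks^k,\qquad N(s):=1+\sum_{k=1}^{n-1}\gamma_ks^k .$$

With $D:=\mathrm d/\mathrm dt$, system (1) reads

$$P(D)x+\alpha\nabla f(y)=w,\qquad y:=N(D)x. \tag{2}$$

Its drift is globally Lipschitz. Thus, it has a unique solution, whose moments are finite and continuous in time.

### A. Classes of optimization problems

Let

$$\varepsilon_\kappa:=\frac{\kappa-1}{\kappa+1},\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $\varepsilon\in[0,\varepsilon_\kappa]$, let $\mathcal F_\varepsilon$ consist of the $m$-strongly convex functions $f$ with $L$-Lipschitz gradient for which there is a matrix $Q\succ0$ such that

$$f(x)-\tfrac{1-\varepsilon}{2}\,x^TQx\quad\text{and}\quad\tfrac{1+\varepsilon}{2}\,x^TQx-f(x)\quad\text{are convex}. \tag{3}$$

For twice differentiable $f$, condition (3) means $(1-\varepsilon)Q\preceq\nabla^2f\preceq(1+\varepsilon)Q$. The class $\mathcal F_0$ consists of the quadratic functions with Hessian spectrum in $[m,L]$. The choice $Q=\frac{L+m}2I$ shows that $\mathcal F_{\varepsilon_\kappa}$ contains every $m$-strongly convex function with $L$-Lipschitz gradient.

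### B. Exponential stability

For quadratic $f$, system (2) decouples along the eigenvectors of the Hessian. The mode with eigenvalue $\lambda$ has the monic characteristic polynomial

$$F_\lambda(s):=P(s)+\alpha\lambda N(s),\qquad F_\lambda(0)=\alpha\lambda. \tag{4}$$

For $\rho>0$, let $\Theta_\rho$ be the set of $\theta$ for which all roots of $F_\lambda$ satisfy $\Re s\le-\rho$ for all $\lambda\in[m,L]$. These are the parameters that guarantee the rate $\rho$, or the settling time $1/\rho$, on quadratic problems. The set $\Theta_\rho$ is nonempty if and only if $\rho\le\kappa^{-1/n}$ [8], [9], and we call such rates *feasible*.

### C. Variance amplification

We measure noise amplification by

$$J(\theta,f):=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|x(t)-x^\star\|^2\,\mathrm dt .$$

For $\theta\in\Theta_\rho$ and quadratic $f$ with Hessian eigenvalues $\lambda_i$, the standard $\mathcal H_2$ formula gives

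$$J=\sum_{i=1}^d\hat J(\lambda_i),\qquad\hat J(\lambda)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{\mathrm d\omega}{|F_\lambda(\mathrm i\omega)|^2}. \tag{5}$$

For nonquadratic $f$, $J$ includes both a variance and a squared bias. The best worst-case performance at rate $\rho$ is

$$J^\star(\rho,\varepsilon):=\inf_{\theta\in\Theta_\rho}\ \sup_{f\in\mathcal F_\varepsilon}J(\theta,f).$$

Our results involve the function

$$C_n(\nu):=\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm d\omega}{(1+\omega^2)^{n-1}(1+\nu^2\omega^2)},\qquad\nu\in[0,1].$$

It decreases from $C_n(0)=c_{n-1}$ to $C_n(1)=c_n$, where $c_n:=2^{1-2n}\binom{2n-2}{n-1}$. The relation $c_{n+1}/c_n=(2n-1)/(2n)$ and Stirling's formula show that $nc_n^2$ decreases from $1/4$ at $n=1$ to the limit $1/(4\pi)$. Hence,

$$\frac1{2\sqrt{\pi n}}\le c_n\le C_n(\nu)\le c_{n-1}\le\frac1{\sqrt{2n}}. \tag{6}$$

## III. Main results

Theorem 1 describes the tradeoff for all orders, feasible rates, and classes $\mathcal F_\varepsilon$. It follows from Theorems 2–4, which provide the exact solution for quadratic problems, a lower bound on the bias, and a matching design.

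*Theorem 1:* Under Assumption 1, let $0<\rho\le\kappa^{-1/n}$ and $0\le\varepsilon\le\varepsilon_\kappa$. Then,

$$\max\Big\{C_n(\kappa\rho^n),\ \frac{q\,\varepsilon^2}{500}\Big\}\ \le\ \frac{J^\star(\rho,\varepsilon)}{d\sigma^2\kappa^2\rho}\ \le\ \min\Big\{C_n(\kappa\rho^n)+2\varepsilon^2,\ \frac12\Big\}. \tag{7}$$

In particular, there is an absolute constant $c>0$ such that, for $\kappa\ge2$,

$$c\,d\sigma^2\kappa^2\Big(\frac1{\sqrt n}+\varepsilon^2\Big)\ \le\ \frac{J^\star(\rho,\varepsilon)}\rho\ \le\ 2\,d\sigma^2\kappa^2\Big(\frac1{\sqrt n}+\varepsilon^2\Big). \tag{8}$$

Thus, for $\kappa\ge2$, raising the order beyond $\varepsilon^{-4}$ improves the worst-case product by at most a constant factor.

The two sides of (7) coincide at $\varepsilon=0$. In this case, a single choice of parameters is optimal for all objective functions at once.

*Theorem 2:* Under Assumption 1, let $0<\rho\le\kappa^{-1/n}$. For every $\theta\in\Theta_\rho$ and $\lambda\in[m,L]$, the modal contribution in (5) satisfies

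$$\frac{\hat J(\lambda)}\rho\ \ge\ \frac{\sigma^2}{(\alpha\lambda)^2}\,C_n\Big(\frac{\rho^n}{\alpha\lambda}\Big). \tag{9}$$

Equality holds simultaneously for all $\lambda\in[m,L]$ for the parameters in $\Theta_\rho$ given by

$$P(s)=s(s+\rho)^{n-1},\qquad N(s)=(1+s/\rho)^{n-1}. \tag{10}$$

In particular, $\hat J(m)/\rho\ge c_n\sigma^2\kappa^2$, with equality for (10) at $\rho=\kappa^{-1/n}$.

The corresponding constant in [9, Theorem 3] is $1/(2n)$. The two constants agree for $n=2$, where the strict inequality stated in [9] should be read as non-strict. For $n\ge3$ we have $c_n>1/(2n)$, and the ratio grows as $\sqrt{n/\pi}$.

The next theorem shows that the $n^{-1/2}$ decay on quadratic problems does not extend to any class with $\varepsilon>0$. For $0<\varepsilon\le\varepsilon_\kappa$, let

$$f_\varepsilon(x):=\frac{m}{2(1-\varepsilon)}\sum_{i=1}^d\big(x_i^2+\varepsilon\,x_i|x_i|\big). \tag{11}$$

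Each summand has curvature $m$ on the negative axis and $m(1+\varepsilon)/(1-\varepsilon)\le L$ on the positive axis. Hence, $f_\varepsilon\in\mathcal F_\varepsilon$ and $x^\star=0$. This function does not depend on $n$, $\theta$, $\rho$, or $\sigma$.

*Theorem 3:* Under Assumption 1, let $0<\varepsilon\le\varepsilon_\kappa$ and $\theta\in\Theta_\rho$. Then, the solution of (1) with $f=f_\varepsilon$ satisfies

$$J(\theta,f_\varepsilon)\ \ge\ \liminf_{T\to\infty}\frac1T\int_0^T\|\mathbb E\,x(t)-x^\star\|^2\,\mathrm dt\ \ge\ \frac{q\,\varepsilon^2}{50\pi^2}\,d\sigma^2\kappa^2\rho .$$

The proof has two parts. The rate requirement over the whole interval $[m,L]$ forces the dynamics to pass noise to the point $y$ in a frequency band of width proportional to $q\rho$, whatever the order. The asymmetry of $f_\varepsilon$ then turns the fluctuations of $y$ into a shift of the mean of $x$.

We now turn to the design that gives the upper bound in Theorem 1.

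*Theorem 4:* Under Assumption 1, let $0<\rho\le\kappa^{-1/n}$, $\nu:=\kappa\rho^n$, and

$$N(s)=(1+s/\rho)^{n-2}(1+\nu s/\rho),\qquad P(s)=\frac{sN(s)}{\kappa\rho}. \tag{12}$$

These parameters belong to $\Theta_\rho$. For every $\varepsilon\in[0,\varepsilon_\kappa]$ and $f\in\mathcal F_\varepsilon$, the noiseless solutions satisfy $\|x(t)-x^\star\|=O(t^{n-1}\mathrm e^{-\rho t})$ as $t\to\infty$, and

$$J(\theta,f)\ \le\ d\sigma^2\kappa^2\rho\,\min\{C_n(\nu)+2\varepsilon^2,\ 1/2\}.$$

Design (12) requires no knowledge of $\varepsilon$. Since it converges globally, Theorem 1 remains valid if the exponential rate $\rho$ is required on all of $\mathcal F_\varepsilon$. Setting $\varepsilon=\varepsilon_\kappa$ in (7) gives the following consequence.

*Corollary 1:* Under Assumption 1, for every feasible $\rho$, the best worst-case product over all $m$-strongly convex functions with $L$-Lipschitz gradient satisfies

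$$\frac{q\,\varepsilon_\kappa^2}{500}\,d\sigma^2\kappa^2\ \le\ \frac{J^\star(\rho,\varepsilon_\kappa)}\rho\ \le\ \frac12\,d\sigma^2\kappa^2 .$$

Neither bound depends on $n$, and $q\varepsilon_\kappa^2\to1$ as $\kappa\to\infty$. On this class, the $\kappa^2$ tradeoff that [9] established for bounded order therefore holds with no restriction on the order.

At $\rho=\kappa^{-1/n}$, both (10) and (12) reduce to the parameters of [8, Proposition 3.1] and [9, Theorem 1], whose global convergence was shown in [8, Proposition 3.3]. Our last result lists all parameters that attain this rate on quadratic problems; see [7] for $n=2$.

*Proposition 1:* Under Assumption 1, let $\rho=\kappa^{-1/n}$. Then, $\theta\in\Theta_\rho$ if and only if, for some $\gamma\in[0,1/\rho]$,

$$N(s)=(1+s/\rho)^{n-2}(1+\gamma s),\qquad P(s)=(s+\rho)^n-N(s)/\kappa .$$

## IV. Concluding remarks

For dynamics (1), we have determined the tradeoff between settling time and noise amplification exactly on quadratic problems, and up to absolute constants on the classes $\mathcal F_\varepsilon$ with $\kappa\ge2$. Additional momentum terms reduce the worst-case product by a factor of order $\sqrt n$ on quadratic problems, but only by a bounded factor on general smooth strongly convex problems. We have not optimized the constants for $\varepsilon>0$, and their exact values remain open. The function (11) has discontinuous curvature, and it would also be of interest to find the tradeoff under a prescribed bound on third derivatives.

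## Appendix

For functions of time, $\|\cdot\|_p$ denotes the $L^p$ norm, $*$ denotes convolution, and $\hat\phi(\omega):=\int\phi(t)\mathrm e^{-\mathrm i\omega t}\,\mathrm dt$.

### A. Proof of Theorem 1

*Proof:* The function $m\|x\|^2/2$ belongs to every $\mathcal F_\varepsilon$. By (5) and Theorem 2, it yields $J\ge d\sigma^2\kappa^2\rho\,C_n(\kappa\rho^n)$ for every $\theta\in\Theta_\rho$. The second lower bound in (7) follows from Theorem 3 and $50\pi^2<500$. The upper bound follows from Theorem 4. Finally, $q>1/6$ for $\kappa\ge2$, so (6) and (7) imply (8). ∎

### B. Proof of Theorem 2

*Proof:* Let $\mu_1,\dots,\mu_n$ be the roots of $F_\lambda$. A real root satisfies $|\mathrm i\omega-\mu|^2=|\mu|^2+\omega^2$, and a conjugate pair satisfies

$$|\mathrm i\omega-\mu|^2\,|\mathrm i\omega-\bar\mu|^2=(|\mu|^2+\omega^2)^2-4\omega^2(\Im\mu)^2\le(|\mu|^2+\omega^2)^2 .$$

Set $t:=\omega^2/\rho^2$ and $b_k:=\rho^2/|\mu_k|^2\in(0,1]$. Since $\prod_k|\mu_k|=\alpha\lambda$ by (4),

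$$|F_\lambda(\mathrm i\omega)|^2\le(\alpha\lambda)^2\prod_{k=1}^n(1+tb_k).$$

For $b,b'\in[0,1]$, we have

$$(1+t)(1+tbb')-(1+tb)(1+tb')=t(1-b)(1-b')\ge0 .$$

Applying this inequality $n-1$ times and using $\prod_kb_k=\rho^{2n}/(\alpha\lambda)^2$ gives

$$|F_\lambda(\mathrm i\omega)|^2\le(\alpha\lambda)^2(1+t)^{n-1}\Big(1+\frac{t\rho^{2n}}{(\alpha\lambda)^2}\Big). \tag{13}$$

Substitution into (5) yields (9).

For parameters (10),

$$F_\lambda(s)=(s+\rho)^{n-1}(s+\alpha\lambda\rho^{1-n}).$$

Since $\alpha\lambda\ge1/\kappa\ge\rho^n$, these parameters belong to $\Theta_\rho$, and (13) is an equality for all $\omega$ and $\lambda$. The last claim follows from $C_n(\nu)\ge C_n(1)=c_n$. ∎

### C. Proof of Theorem 3

For $f=f_\varepsilon$, the coordinates of (2) decouple. Each one satisfies the scalar equation

$$P(D)x+g=w,\qquad g:=\ell\,(y+\varepsilon|y|),\qquad y=N(D)x, \tag{14}$$

where $\ell:=1/(\kappa(1-\varepsilon))$. For this equation, define $B\ge0$ by

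$$B^2:=\liminf_{T\to\infty}\frac1T\int_0^T(\mathbb E\,x(t))^2\,\mathrm dt .$$

Lemma 1 bounds $B$ from below in terms of an arbitrary test function. Lemma 2 supplies test functions for which this bound does not depend on the order.

*Lemma 1:* If $B<\infty$, then every real Schwartz function $\psi$ satisfies

$$\varepsilon\sigma\sqrt{2/\pi}\;\|N(D)\psi\|_2\ \le\ B\Big(\|P(D)\psi\|_1+\frac2\kappa\|N(D)\psi\|_1\Big).$$

*Proof:* By density, we may assume that $\psi$ has compact support. Let $u:=\mathbb E\,x$ and $v:=\mathbb E|y|$. Throughout the proof, $T\to\infty$ along a sequence on which $T^{-1}\int_0^Tu^2\to B^2$. For a nonnegative $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, write

$$\langle z\rangle:=\frac1T\int\chi(t/T)\,z(t)\,\mathrm dt .$$

We first relate $v$ to $u$. Since $T^{-1}\int_0^T|u|$ is bounded, integration by parts gives $\langle D^ku\rangle=O(T^{-k})$ for $1\le k\le n$. Taking expectations in (14) yields

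$$\mathbb E\,y=N(D)u,\qquad P(D)u+\ell\,(\mathbb E\,y+\varepsilon v)=0 .$$

Because $P(0)=0$ and $N(0)=1$, it follows that

$$\langle\mathbb E\,y\rangle=\langle u\rangle+o(1),\qquad\varepsilon\langle v\rangle=-\langle u\rangle+o(1). \tag{15}$$

By the Cauchy–Schwarz inequality,

$$\limsup\ \varepsilon\langle v\rangle\le B\|\chi\|_2 . \tag{16}$$

Since (16) holds for every such $\chi$ and $v\ge0$, we also obtain

$$\frac1T\int_{aT}^{a'T}v(t)\,\mathrm dt=O(1)\qquad\text{whenever }0<a<a'<1. \tag{17}$$

Moreover, $\varepsilon<1$ implies $|g|=\ell(|y|+\varepsilon y)$. Thus, (15) gives

$$\langle\mathbb E|g|\rangle=\ell(1-\varepsilon^2)\langle v\rangle+o(1)\le\frac2\kappa\langle v\rangle+o(1). \tag{18}$$

We next bound $\langle v\rangle$ from below. Let $\phi:=N(D)\psi$ and $\xi:=P(D)\psi$. For all sufficiently large $t$, the support of $\psi(t-\cdot)$ lies in $(0,\infty)$. At such times, integration by parts gives $\phi*P(D)x=\xi*N(D)x$. Convolving (14) with $\phi$ therefore yields

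$$\xi*y+\phi*g=\phi*w .$$

The right-hand side is a Wiener integral, so it is centered Gaussian with variance $\sigma^2\|\phi\|_2^2$. Taking expected absolute values gives

$$\sigma\sqrt{2/\pi}\,\|\phi\|_2\le(|\xi|*v)(t)+(|\phi|*\mathbb E|g|)(t). \tag{19}$$

Let $K\ge0$ be integrable with compact support, and let $z$ be either $v$ or $\mathbb E|g|$, so that $0\le z\le\max\{1,2\ell\}\,v$. For $\tau$ in the support of $K$, the difference $\chi((t+\tau)/T)-\chi(t/T)$ is uniformly $O(1/T)$. For large $T$, it vanishes outside $[aT,a'T]$, with fixed $0<a<a'<1$. Hence, (17) implies

$$\langle K*z\rangle=\|K\|_1\langle z\rangle+O(1/T).$$

Averaging (19) and using (16) and (18), we obtain

$$\varepsilon\sigma\sqrt{2/\pi}\,\|\phi\|_2\le B\|\chi\|_2\Big(\|\xi\|_1+\frac2\kappa\|\phi\|_1\Big).$$

The claim follows because $\|\chi\|_2$ can be chosen arbitrarily close to $1$. ∎

*Lemma 2:* Let $\theta\in\Theta_\rho$ and $b:=q\rho/3$. For every real function $\phi$ with $\hat\phi\in C_c^\infty(-b,b)$, there is a real Schwartz function $\psi$ such that

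$$N(D)\psi=\phi,\qquad\|P(D)\psi\|_1\le\frac4{3\kappa}\|\phi\|_1 .$$

*Proof:* For $\lambda\in[m,L]$, the polynomial $F_\lambda$ has no zeros in the half-plane $H:=\{\Re s>-\rho\}$. For every $t\ge0$, $F_m+tF_L$ is a positive multiple of one of these polynomials. Therefore,

$$R:=\frac{\kappa F_m}{F_L}=\frac{\kappa P+N}{P+N}$$

is analytic in $H$, takes no values in $(-\infty,0]$, and satisfies $R(0)=1$. As in the gain margin problem [14], [16], we use the principal square root to define

$$U:=\frac{\sqrt R-1}{\sqrt R+1}.$$

This function maps $H$ into the unit disk, and $U(0)=0$. Near $s=0$, the function $Z:=\kappa P/N$ is given by

$$Z=\frac{R-1}{1-R/\kappa}=\Phi(U),\qquad\Phi(z):=\frac{(1+q)^2z}{(q-z)(1-qz)}. \tag{20}$$

The Taylor series of $\Phi$ at zero has nonnegative coefficients and converges for $|z|<q$.

For a power series $A(s)=\sum_kA_ks^k$, let $M(A):=\sum_k|A_k|b^k$. This norm is submultiplicative. The map $\zeta(s):=s/(s+2\rho)$ sends $H$ conformally onto the unit disk, and

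$$r:=M(\zeta)=\frac b{2\rho-b}=\frac q{6-q}.$$

Since $|U|<1$, we can write $U=\sum_{k\ge1}U_k\zeta^k$ with $\sum_k|U_k|^2\le1$. By the Cauchy–Schwarz inequality,

$$M(U)\le\sum_{k\ge1}|U_k|r^k\le\frac r{\sqrt{1-r^2}}=\frac q{\sqrt{36-12q}}\le\frac q{\sqrt{24}} .$$

Combining this with (20) gives

$$M(Z)\le\Phi\big(q/\sqrt{24}\big)\le\frac{4\sqrt{24}}{(\sqrt{24}-1)^2}<\frac43 . \tag{21}$$

In particular, the Taylor series $Z(s)=\sum_kZ_ks^k$ converges for $|s|<b$, and the identity $\kappa P=ZN$ holds throughout this disk. A zero of $N$ in the disk would be a zero of $P$ and hence of $F_m$, which is impossible because $b<\rho$. Thus, $\hat\psi(\omega):=\hat\phi(\omega)/N(\mathrm i\omega)$, extended by zero outside $(-b,b)$, defines a real Schwartz function with $N(D)\psi=\phi$.

Bernstein's inequality [17, Ch. 11] states that $\|D^k\phi\|_1\le b^k\|\phi\|_1$ for every integrable $\phi$ whose Fourier transform is supported in $[-b,b]$. Hence, $\sum_kZ_kD^k\phi$ converges in $L^1$, and its norm is at most $M(Z)\|\phi\|_1$. Comparing Fourier transforms shows that this sum equals $\kappa P(D)\psi$. The claim now follows from (21). ∎

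*Proof of Theorem 3:* The first inequality is Jensen's. Since the limit inferior is superadditive, for the second it suffices to prove

$$B^2\ge\frac{q\varepsilon^2\sigma^2\kappa^2\rho}{50\pi^2}$$

for each coordinate. We may assume $B<\infty$. Lemmas 1 and 2 give

$$\varepsilon\sigma\kappa\sqrt{2/\pi}\,\|\phi\|_2\le\frac{10}3B\,\|\phi\|_1 \tag{22}$$

for all real $\phi$ with $\hat\phi\in C_c^\infty(-b,b)$.

Let $\hat\eta$ be the indicator function of $(-b/2,b/2)$. Choose real even functions $\hat\eta_j\in C_c^\infty(-b/2,b/2)$ that converge to $\hat\eta$ in $L^1$ and $L^2$. Then, $\eta_j\to\eta$ in $L^\infty$ and $L^2$, so $\eta_j^2\to\eta^2$ in $L^1$ and $L^2$. Each $\eta_j^2$ satisfies (22), and hence so does $\phi:=\eta^2$.

This function is nonnegative, and $\hat\phi(\omega)=\|\phi\|_1\max\{1-|\omega|/b,\,0\}$. By Plancherel's theorem,

$$\frac{\|\phi\|_2^2}{\|\phi\|_1^2}=\frac b{3\pi}=\frac{q\rho}{9\pi}.$$

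Substitution into (22) yields

$$B^2\ge\frac9{100}\cdot\frac2\pi\cdot\frac{q\rho}{9\pi}\,\varepsilon^2\sigma^2\kappa^2=\frac{q\varepsilon^2\sigma^2\kappa^2\rho}{50\pi^2}.\qquad∎$$

### D. Proof of Theorem 4

*Proof:* The leading coefficient of $N$ in (12) is $\nu\rho^{1-n}=\kappa\rho$, so $P$ is monic of degree $n$. Furthermore,

$$F_\lambda(s)=\frac{N(s)\,(s+\rho\lambda/m)}{\kappa\rho}.$$

Since $0<\nu\le1$, we have $\theta\in\Theta_\rho$.

Translate the origin so that $x^\star=0$. System (2) becomes

$$\mathrm dy=-\frac\rho m\nabla f(y)\,\mathrm dt+\sigma\kappa\rho\,\mathrm dW, \tag{23a}$$

$$x(t)=x_0(t)+\int_0^th(t-r)\,y(r)\,\mathrm dr, \tag{23b}$$

where $x_0$ is a deterministic solution of $N(D)x_0=0$ and $h$ is the impulse response of $1/N$. The function $h$ is a convolution of exponential densities, so it is a probability density. Both $h$ and $x_0$ are $O((1+t)^{n-2}\mathrm e^{-\rho t})$. Without noise, strong convexity gives $\|y(t)\|\le\mathrm e^{-\rho t}\|y(0)\|$, and (23b) yields the claimed convergence.

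*Second moment.* The Langevin equation (23a) has an invariant density proportional to $\mathrm e^{-f/\tau}$, where $\tau:=m\sigma^2\kappa^2\rho/2$. Let $Y$ have this density. Two solutions driven by the same $W$ approach each other at the rate $\rho$, so the first two moments of $y(t)$ converge to those of $Y$. Integration by parts gives

$$\mathbb E\,\nabla f(Y)=0,\qquad\mathbb E\,[Y^T\nabla f(Y)]=d\,\tau. \tag{24}$$

By strong convexity,

$$\mathbb E\|Y\|^2\le V:=d\,\tau/m=d\sigma^2\kappa^2\rho/2 .$$

Minkowski's inequality applied to (23b) now gives $J\le V$, which is the second of the two claimed bounds. Equation (23b) also gives $\mathbb E\,x(t)\to\mathbb E\,Y$.

*Bias.* Let $Q$ be as in (3), and set $e(z):=f(Q^{-1/2}z)-\|z\|^2/2$. Both functions $\varepsilon\|z\|^2/2\pm e(z)$ are convex, so $\nabla e$ is $\varepsilon$-Lipschitz. Since $\nabla e(0)=0$,

$$\|Q^{-1/2}\nabla f(Y)-Q^{1/2}Y\|\le\varepsilon\|Q^{1/2}Y\| .$$

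Together with (24) and $Y^T\nabla f(Y)\ge(1-\varepsilon)Y^TQY$, this implies

$$\|Q^{1/2}\,\mathbb E\,Y\|^2\le\varepsilon^2\,\mathbb E[Y^TQY]\le\frac{\varepsilon^2d\,\tau}{1-\varepsilon}.$$

Strong convexity and (3) imply $(1+\varepsilon)Q\succeq mI$. Since also $\|\mathbb E\,Y\|^2\le V$, we obtain

$$\|\mathbb E\,Y\|^2\le V\min\Big\{\varepsilon^2\,\frac{1+\varepsilon}{1-\varepsilon},\ 1\Big\}\le4\varepsilon^2V. \tag{25}$$

The last step uses the first term for $\varepsilon\le1/2$ and the second otherwise.

*Variance.* Fix $t$, and replace the path $W$ by $W+\int_0^\cdot u$, where $u\in L^2([0,t];\mathbb R^d)$. By strong convexity, the resulting change $\Delta$ in $y$ satisfies $\Delta(0)=0$ and, almost everywhere,

$$D\|\Delta\|\le-\rho\|\Delta\|+\sigma\kappa\rho\|u\| .$$

Since $h\ge0$, the change in $x(t)$ has norm at most

$$\sigma\int_0^tk(t-r)\|u(r)\|\,\mathrm dr\le\sigma\|k\|_2\|u\|_2,$$

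where $k$ is the impulse response of $\kappa\rho/(N(s)(s+\rho))=1/F_m(s)$.

We now use the Gaussian Poincaré inequality [18, Ch. 5]: if a square-integrable Wiener functional $G$ satisfies $|G(W+\int_0^\cdot u)-G(W)|\le K\|u\|_2$ for all $W$ and $u$, then $\operatorname{Var}G\le K^2$. Applying it to each coordinate of $x(t)$ gives

$$\mathbb E\|x(t)-\mathbb E\,x(t)\|^2\le d\sigma^2\|k\|_2^2=d\sigma^2\kappa^2\rho\,C_n(\nu). \tag{26}$$

The equality follows from Plancherel's theorem and $F_m(s)=\kappa^{-1}(1+s/\rho)^{n-1}(1+\nu s/\rho)$. Adding (25) and (26) gives the remaining bound. ∎

### E. Proof of Proposition 1

*Proof:* Let $\theta\in\Theta_\rho$. The roots of $F_m$ have real parts at most $-\rho$, and the product of their moduli is $1/\kappa=\rho^n$. Hence, $F_m(s)=(s+\rho)^n$, which gives the formula for $P$. With $z:=s+\rho$ and $t:=\alpha(\lambda-m)\in[0,1-1/\kappa]$, we have $F_\lambda=z^n+tN$.

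Write $N=z^jA(z)$ with $A(0)\ne0$, and suppose that $r:=n-j\ge3$. The substitution $z=t^{1/r}v$ turns $z^r+tA(z)=0$ into

$$v^r+A(t^{1/r}v)=0 .$$

As $t\downarrow0$, the left-hand side converges locally uniformly to $v^r+A(0)$. Since $r\ge3$, this polynomial has a root with positive real part. By Hurwitz's theorem, $F_\lambda$ has a root with $\Re s>-\rho$ for small $t>0$, which is a contradiction.

Thus, $j\ge n-2$ and $N(s)=(1+s/\rho)^{n-2}(1+\gamma s)$ for some real $\gamma$. For any such $N$ and $P=(s+\rho)^n-N/\kappa$,

$$F_\lambda=z^{n-2}\big(z^2+t\rho^{2-n}(\gamma z+1-\gamma\rho)\big).$$

For $t>0$, both roots of the quadratic factor satisfy $\Re z\le0$ if and only if $\gamma\ge0$ and $1-\gamma\rho\ge0$. This proves both implications. ∎
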